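# Descendants of the Shortest Edit Path Crossover: A Sharp Threshold for Reaching Every Topology without Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

The shortest edit path (SEP) crossover of Qiu and Miikkulainen aligns two neural architectures and then recombines them, preserving everything they share. It is therefore natural to expect that, without mutation, a population remains confined to mixtures of its founders. This paper determines when that expectation is correct. For two dense random founders, the outcome is all or nothing. Either their descendants are exactly their mixtures, or they include every directed graph on the same vertices except the empty and the complete one. When the founders have edge density 1/2, the transition occurs where they differ in a fraction $p^*\approx0.3175$ of the positions, the root in $(0,1)$ of $5p^3-3p^2-9p+3$. Above the threshold, and in particular for independent founders, each of these graphs can be bred with polynomially many crossovers. The same holds for two founders with only two edges each. Thus, with suitably selected parents, alignment can do the work of mutation.

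## 1 Introduction

Evolutionary neural architecture search (NAS) improves a population of graphs through mutation and crossover. Crossover is hampered by the permutation problem: one graph has many encodings. The SEP crossover (Qiu & Miikkulainen, 2023) addresses it by applying a random half of a shortest edit path between the parents. Its authors analyze one application of the operator, and argue that mutation is still needed to supply new architectures.

For bit strings, this division of labor is exact. If the founders agree in a position, so do all their descendants. The SEP crossover also retains what two aligned parents share, but it computes a new alignment at every mating. Two descendants need not be aligned in the way their ancestors were. A basic question therefore arises: *Which graphs can the SEP crossover produce on its own?*

To answer it, this paper first shows that a two-edge chain and a two-edge fork generate every graph except the empty and the complete one. Second, a sharp threshold is derived for random founders. On one side, only an exponentially small fraction of the search space can ever be reached. On the other, all of it except those two graphs can be reached, each target at polynomial cost. Third, the effect is shown to depend on selection: for positively correlated founders, blind mating does not reveal it for an exponentially long time.

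## 2 Related Work

**Aligned crossover** Yoon et al. (2009) described graph matching followed by crossover as a quotient geometric crossover, and proved that its offspring lie on shortest edit paths. Qiu & Miikkulainen (2023) developed the SEP crossover for NAS and bounded its one-step expected improvement. Jain (2015) studied the geometry of graph edit spaces with continuous attributes. These results do not determine what repeated crossover generates.

**Closure under crossover** Gitchoff & Wagner (1996) studied sets of possible recombinants. Changat et al. (2017) showed that, for every $k$, repeated $k$-point crossover generates exactly the positionwise mixtures of two strings. Moraglio (2011) proved that any geometric crossover stays within the convex hull of the initial population, and Moraglio & Sudholt (2017) built a runtime theory on this fact. The present paper computes such hulls under graph edit distance.

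**Random graph alignment** Cullina & Kiyavash (2016) and Wu et al. (2022) established when two correlated random graphs can be aligned correctly. The decomposition of a permutation into cycles of positions is borrowed from this literature. The robust asymmetry of random graphs goes back to Erdős & Rényi (1963), and is used here in the form of Goldreich & Wigderson (2021).

**Bootstrap percolation** Several constructions below obtain a graph from two of its neighbors. This is the rule of bootstrap percolation on the hypercube (Balogh & Bollobás, 2006), with the added condition that the two neighbors are not isomorphic.

The question here differs from ordinary alignment in that exponentially many pairs of descendants must all keep their alignment. Their failure to do so defines a different threshold.

## 3 The Descendants of the SEP Crossover

In this section, the operator is recalled and its descendants defined. As in the theory of Qiu & Miikkulainen (2023), the focus is on topology. All vertices are taken to have the same attribute.

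**Definition 3.1 (Graph space).** Let $V=\{1,\dots,n\}$. Let $P$ be the set of $N=n(n-1)$ *positions* $(i,j)$, $i\ne j$, with *tail* $i$ and *head* $j$. A *graph* is a vector $x\in\{0,1\}^P$. The empty and the complete graph are called *trivial*. Flipping position $e$ gives the *neighbor* $x\oplus e$. The set of positions where $x$ and $y$ differ is $x\triangle y$, and $d(x,y)=|x\triangle y|$. The *box* $[x,y]$ consists of the graphs that agree with $x$ outside $x\triangle y$. A permutation $\sigma$ of $V$ acts by $\sigma(i,j)=(\sigma i,\sigma j)$ and $(\sigma x)_{\sigma e}=x_e$. The number of vertices it moves is $|\sigma|$.

**Definition 3.2 (SEP crossover).** An *optimal alignment* of $x$ and $y$ is a permutation $\sigma$ that minimizes $d(x,\sigma y)$. The minimum is the graph edit distance (GED). The SEP crossover chooses an optimal alignment and flips in $x$ a uniformly random subset of $x\triangle\sigma y$ of size $\lceil d(x,\sigma y)/2\rceil$. Tie-breaking is *uniform* if $\sigma$ is a uniformly random optimal alignment. It is *arbitrary* if $\sigma$ may depend on the past in any way.

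**Definition 3.3 (Descendants).** The *descendants* of two *founders* form the smallest isomorphism-closed set that contains the founders and every possible offspring of any two of its members.

By Lemma A.2(b), this set is the geodesic convex hull of the founders under GED. It is also the same for the *coin-flip form* of the operator, used in the analysis of Qiu & Miikkulainen (2023), in which each edit is applied independently with probability 1/2.

**Definition 3.4 (Breeding).** A *breeding strategy* keeps an archive that initially holds the founders. In each step, it inspects the graphs and alignments seen so far, selects two parents from the archive, and adds their random offspring. A graph is *stored* once an isomorphic copy is in the archive. The *cost* of breeding a graph is the expected number of crossovers until it is stored.

A strategy thus only selects parents. It cannot edit a graph or control an offspring.

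## 4 Theoretical Analysis

Section 4.1 treats two very small founders, and Section 4.2 derives the threshold for random ones. Section 4.3 compares the results with those for strings and for ordinary alignment. Section 4.4 examines the role of selection. The lemmas and proofs are collected in Appendix A.

### 4.1 Descendants of Two Small Founders

The *chain* $1\to2\to3$ and the *fork* $2\leftarrow1\to3$, padded with isolated vertices, have GED 2. Without realignment they would generate four graphs.

**Theorem 4.1 (Descendants of the chain and the fork).** *Let $n\ge4$.*

*(a) With uniform tie-breaking, every nontrivial graph can be bred from the chain and the fork at cost $O(n^8)$.*

*(b) If all offspring with directed cycles are discarded, every nonempty acyclic graph can still be obtained.*

The trivial graphs must be excluded. An optimal alignment of two nontrivial graphs matches at least one edge and at least one non-edge, because an alignment that fails to do so has the largest possible distance and can be improved. Their offspring is therefore nontrivial.

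### 4.2 Descendants of Random Founders

**Definition 4.2 (Random founders).** Fix $a,b,p>0$ with $a+b+p=1$ and $ab\ge p^2/4$. Independently for each position, $(x_e,y_e)$ equals $(0,0)$, $(1,1)$, $(0,1)$, $(1,0)$ with probabilities $a$, $b$, $p/2$, $p/2$. Define
$$\Phi=p^2(3-2p)-3ab(1-p).$$

Both founders have edge density $q=b+p/2$. The covariance of $x_e$ and $y_e$ is $ab-p^2/4$, so the founders are independent or positively correlated. Below, "with high probability" means with probability tending to one as $n\to\infty$. Implicit constants may depend on all fixed parameters.

**Theorem 4.3 (Descendants below the threshold).** *If $\Phi<0$, then with high probability the graphs of $[x,y]$ are pairwise non-isomorphic and, up to isomorphism, are exactly the descendants of $x$ and $y$. They make up a fraction $2^{-(1-p+o(1))N}$ of all isomorphism classes.*

The next definition is used to show that the opposite behavior is not an artifact of ties.

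**Definition 4.4 (Robust graph).** A graph $z$ is *$c$-robust* if $d(z,\sigma z)\ge cn|\sigma|$ for all $\sigma$.

By Lemma A.1, all but an exponentially small fraction of the $2^N$ graphs are $\frac15$-robust.

**Theorem 4.5 (Descendants above the threshold).** *If $\Phi>0$, then with high probability the descendants of $x$ and $y$ are exactly the nontrivial graphs. More precisely, for any fixed $c'>0$, with high probability the founders have both of the following properties.*

*(a) With arbitrary tie-breaking, every $c'$-robust graph can be bred at cost $O(n^5)$.*

*(b) With uniform tie-breaking, every nontrivial graph can be bred at cost $O(n^8)$.*

The quantity $\Phi$ describes the rotation of three vertices. Consider three positions that such a rotation permutes. With probability $p^2(3-2p)$, the founders differ in at least two of them, and the rotation saves two edits between suitable descendants. With probability $3ab(1-p)$, the founders share a nonconstant pattern there, and the rotation costs two edits. When savings dominate, some descendants realign. The variation at one vertex is then copied to another, and the process spreads through the whole graph.

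### 4.3 Comparisons with Strings and with Ordinary Alignment

**Corollary 4.6 (Two standard initializations).**

*(a) Two independent random graphs of the same constant density generate every nontrivial graph with high probability.*

*(b) Let $x$ be uniformly random, and obtain $y$ by flipping each position independently with probability $p\in(0,1/2]$. With high probability, the descendants are the box if $p<p^*$, and all nontrivial graphs if $p>p^*$. Here $p^*\approx0.3175$ is the root of $5p^3-3p^2-9p+3$ in $(0,1)$.*

In comparison, $\mu$ uniformly random strings generate all of $\{0,1\}^N$ under uniform crossover with probability $(1-2^{1-\mu})^N$. About $\log_2N$ founders are needed there, whereas two suffice here.

The threshold also differs from that of ordinary alignment. In part (b), the founders themselves are aligned by the identity for every $p<1/2$ (see the proof of Lemma A.5). For $p^*<p<1/2$, the first crossover thus preserves exactly what the founders share, yet later crossovers can remove it.

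### 4.4 Effect of Parent Selection

**Theorem 4.7 (Blind mating).** *Suppose that $ab>p^2/4$, that the coin-flip form is used, and that the archive indices of all parents are chosen independently of the graphs and the coins. There is $\kappa>0$ such that, with high probability, the first $e^{\kappa n}$ offspring all lie in $[x,y]$.*

For positively correlated founders above the threshold, blind mating therefore needs exponentially many crossovers to leave the box, while deliberate selection reaches any nontrivial target with polynomially many. This comparison holds within the coin-flip form, which applies exactly $\lceil d/2\rceil$ of $d$ edits with probability at least $1/(N+1)$ and can thus simulate Definition 3.2 by repetition.

## 5 Discussion and Future Work

The SEP crossover performs a convex search, but the convex hull of two graphs can be essentially the whole space. Preservation of shared structure is a property of one generation. For random founders, it extends to all generations when $\Phi<0$ and fails completely when $\Phi>0$.

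The results do not imply that mutation should be dropped in practice. The strategies use a large archive and carefully chosen parents, only crossovers are counted, and the exponents have not been optimized. The threshold is asymptotic and concerns dense directed graphs. Only Theorem 4.1 applies at the sizes of current NAS benchmarks.

Open directions include (1) the critical case $\Phi=0$; (2) thresholds for sparse, acyclic, or attributed founders; and (3) whether fitness-based or novelty-based selection finds the realigning pairs efficiently.

## 6 Conclusion

The descendants of two dense random graphs under the SEP crossover were determined on both sides of an explicit threshold. Below it, the operator behaves like crossover on strings. Above it, the operator reaches every nontrivial graph at polynomial cost. The alignment introduced to solve the permutation problem is thus also a source of new structure.

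## A Appendix

### A.1 Lemmas with Proof Details

The bounded differences inequality (McDiarmid, 1989) is used in the following form. Suppose a function of $r$ independent variables changes by at most $L$ when one variable changes. Then it deviates from its mean by at least $t$ in a given direction with probability at most $\exp(-2t^2/(rL^2))$. Except in Theorem 4.1 and the lemmas it uses, $n$ is assumed to be sufficiently large.

Let $M_\sigma$ be the set of positions moved by $\sigma$. Then $|\sigma|(n-1)\le|M_\sigma|\le2|\sigma|n$.

**Lemma A.1 (Concentration for all permutations).** *Fix $\gamma>0$. For each $\sigma\ne\mathrm{id}$, let $Z_\sigma$ be a function of at most $2|\sigma|n$ independent variables, each of which affects it by at most 4. Suppose $\mathbb EZ_\sigma\ge\gamma|\sigma|n$. Then with probability $1-e^{-\Omega(n)}$, $Z_\sigma\ge\gamma|\sigma|n/2$ for all $\sigma\neq\mathrm{id}$.*

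*Proof.* A given $\sigma$ fails with probability at most $e^{-\gamma^2|\sigma|n/64}$, and at most $n^k$ permutations move $k$ vertices. Summing over $k\ge2$ gives the claim. ∎

For a graph $z$ with independent entries of density $q$, $\mathbb E\,d(z,\sigma z)=2q(1-q)|M_\sigma|$. Hence $z$ is $c$-robust with probability $1-e^{-\Omega(n)}$ for any fixed $c<q(1-q)$.

Define the *margin*
$$m(s,t)=\min_{\sigma\ne\mathrm{id}}d(s,\sigma t)-d(s,t),$$
which is symmetric in $s$ and $t$. A graph $z$ is *rigid* if $m(z,z)\ge5$. A *rigid path* is a sequence of rigid graphs in which consecutive graphs are neighbors. Rigidity and robustness are invariant under isomorphism.

**Lemma A.2 (Inheritance of margins).**

*(a) If $s,t$ occur in this order on a shortest Hamming path from $x$ to $y$, possibly with $s=t$, then $m(s,t)\ge m(x,y)$.*

*(b) If $m(x,y)\ge0$, every graph in $[x,y]$ descends from $x$ and $y$ through graphs in $[x,y]$.*

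*(c) If $m(x,y)\ge5$ and $x,y$ are stored, then at most $d(x,y)$ crossovers store a rigid path of length $d(x,y)$ from $x$ to $y$.*

*Proof.* Part (a) follows from $d(x,\sigma y)\le d(x,s)+d(s,\sigma t)+d(t,y)$. For (b), take a shortest Hamming path through the desired graph. By (a), the midpoint of each subpath is a possible offspring of its ends, so repeated bisection can produce the whole path. For (c), cross $x$ with $y$ and recurse on the two halves. By (a), the identity is the only optimal alignment at each step, and every graph produced is rigid. ∎

For $F\subseteq P$, the pair $(x,F)$ is a *frame* if $x$ and all $x\oplus e$ with $e\in F$ are stored. Lemmas A.3, A.4, and A.6 hold with arbitrary tie-breaking.

**Lemma A.3 (Transport of frames).** *Let $(z_0,F)$ be a frame, and let $z_0,\dots,z_L$ be a rigid path with $z_i=z_{i-1}\oplus f_i$. Suppose that all $z_i$ are stored or that all $f_i$ lie in $F$. Then, at cost at most $2NL$, the path can be stored and $(z_L,F\cup\{f_1,\dots,f_L\})$ made a frame.*

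*Proof.* By induction, it suffices to treat one step from $z$ to $z\oplus f$. In either case, $z\oplus f$ is stored. For $e\in F\setminus\{f\}$ and $\sigma\ne\mathrm{id}$,
$$d(z\oplus e,\sigma(z\oplus f))\ge d(z,\sigma z)-2\ge3.$$
The graphs $z\oplus e$ and $z\oplus f$ are therefore aligned by the identity, and their offspring is $z\oplus f\oplus e$ with probability 1/2. The remaining required neighbor of $z\oplus f$ is $z$ itself. ∎

**Lemma A.4 (The first frame).** *Fix $c>0$. If $x,y$ are stored and $c$-robust, and $m(x,y)\ge0$, then $(x,x\triangle y)$ can be made a frame at cost $O(N^2)$. If $x$ and $y$ have several optimal alignments, the conclusion is understood with $y$ replaced by $\sigma y$ for one of them.*

*Proof.* Cross $x$ and $y$, and relabel $y$ so that the chosen alignment is the identity. First let $z$ be uniform in $[x,y]$. By linearity,
$$\mathbb E[d(x,\sigma z)-d(x,z)]=\tfrac12d(x,\sigma x)+\tfrac12\big(d(x,\sigma y)-d(x,y)\big)\ge\tfrac12cn|\sigma|.$$
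Lemma A.1 and symmetry give $m(x,z)\ge5$ and $m(y,z)\ge5$ with probability $1-e^{-\Omega(n)}$. The actual offspring is distributed as $z$ conditioned on an event of probability at least $1/(N+1)$, so it satisfies the same estimate. Repeat the crossover until both inequalities hold. Lemma A.2(c) then stores a shortest rigid path from $y$ through $z$ to $x$. Transport the frame $(y,\emptyset)$ along it. ∎

Let $S$ be a set of three vertices. Each $k\notin S$ defines two *slots*, $\{(i,k):i\in S\}$ and $\{(k,i):i\in S\}$. Given $(x,F)$, the *word* of a slot is the element of $\{0,1,*\}^S$ that has a star at positions in $F$ and the digit of $x$ elsewhere. Its *weight* is the product of $a$, $b$, $p$ over its letters $0$, $1$, $*$, respectively.

When $\Phi>0$, call $S$ *$(a,b,p)$-typical* for $(x,F)$ if the number of slots with each of the 27 words is within $\Phi n/81$ of $2n$ times its weight. This definition is also used with $(a,b,p)=(0,0,1)$, where $\Phi=1$. Let $W=\{1,\dots,\lceil\sqrt n\rceil\}$.

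**Lemma A.5 (Properties of random founders).** *Suppose $\Phi>0$. There is $c>0$ such that, for every fixed $\varepsilon>0$, the following hold with high probability.*

*(G1) Both founders are $c$-robust, and all in- and out-degrees of $x$ lie in $[cn,(1-c)n]$.*

*(G2) For all vertices $i,j,l$ with $l\notin\{i,j\}$, allowing $i=j$, at least $n^{1/3}$ vertices $k\in W\setminus\{i,j,l\}$ satisfy $x_{ik}=x_{jk}\ne x_{lk}$.*

*(G3) For every optimal alignment $\sigma$, all but $\varepsilon n^3$ triples are $(a,b,p)$-typical for $(x,x\triangle\sigma y)$.*

*Proof.* Robustness was shown above. The degree bounds and (G2) follow from binomial concentration and a union bound, since each $k$ in (G2) succeeds independently with probability at least $q(1-q)$.

For (G3), first consider $(x,x\triangle y)$. Let $Y$ be the sum, over all triples and words, of the absolute deviations in the definition of typicality. Each count is binomial with $2(n-3)$ trials, so $\mathbb EY=O(n^{7/2})$. One position lies in a slot of at most $n^2$ triples, and thus affects $Y$ by at most $2n^2$. More than $\varepsilon n^3$ atypical triples would force $Y\ge\varepsilon\Phi n^4/81$. By bounded differences, this event has probability $e^{-\Omega(n^2)}$.

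If $ab=p^2/4$, the founders are independent, so $(x,\sigma y)$ has the same law for every fixed $\sigma$. A union bound over the $n!$ permutations proves (G3). If $ab>p^2/4$, then
$$\mathbb E[d(x,\sigma y)-d(x,y)]=\big(2q(1-q)-p\big)|M_\sigma|=2\big(ab-p^2/4\big)|M_\sigma|.\tag{1}$$
By Lemma A.1, the identity is then the only optimal alignment with high probability. ∎

**Lemma A.6 (Realignment by a 3-cycle).** *Suppose that $x$ is $c$-robust and satisfies (G2), and that $S$ is typical for $(x,F_0)$ with fixed parameters having $\Phi>0$. Let $\pi$ be a 3-cycle on $S$, and let $(x,F)$ be a frame with $F\supseteq F_0$. Then $(x,F\cup\pi F\cup(x\triangle\pi x))$ can be made a frame at cost $O(nN)$.*

*Proof.* Call a slot *frozen* if its outside vertex $k$ lies in $W$. Call a graph *local* if it differs from $x$ only in unfrozen slots of $S$. Local graphs $x',y'$ that differ from $x$ only within $F_0$ will be constructed so that $m(x',\pi y')\ge5$.

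*Step 1: Construction.* In each unfrozen slot, the values $\xi,\zeta\in\{0,1\}^S$ of $x',y'$ retain the digits of the word. The stars are filled as follows.

- *At least two stars.* If there is a digit, let $r$ be its value and $i$ its vertex. For the word $***$, take $r=0$ and use the three choices of $i$ equally often, up to rounding. Put $\xi_i=\xi_{\pi i}=r$, $\xi_{\pi^2i}=1-r$, and $\zeta=\pi^{-1}\xi$. Then $\zeta_i=r$, as required.
- *One star, at $i$.* Let $\zeta_i$ be the digit at $\pi i$, and let $\xi_i$ be the digit at $\pi^2i$.

*Step 2: Permutations of $S$.* For a permutation $\sigma\ne\pi$ of $S$, consider the excess $d(\xi,\sigma\zeta)-d(\xi,\pi\zeta)$ of a slot.

With one star, the excess is nonnegative. If the two digits are equal, $\xi=\zeta$ is constant. Otherwise $d(\xi,\pi\zeta)=1$, which is minimal because $\xi$ and $\zeta$ have different numbers of ones.

The words $000$ and $111$ have excess zero. For the remaining words, note that a nonconstant binary triple changes in two places if its minority entry is moved, and is otherwise unchanged. Averaging over the three locations of that entry gives the following excesses.

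| Words | Total weight | $\sigma=\mathrm{id}$ | $\sigma=\pi^{-1}$ | Transposition |
|---|---|---|---|---|
| At least two stars | $A=p^2(3-2p)$ | $2$ | $2$ | $4/3$ |
| No star, nonconstant | $B=3ab(1-p)$ | $-2$ | $0$ | $-2/3$ |

Since $\Phi=A-B>0$, the weighted excess is at least $4\Phi/3$ in each case. Every excess is at most 3 in absolute value, so the deviations allowed by typicality contribute at most $27\cdot3\cdot\Phi n/81=\Phi n$. Frozen slots and positions within $S$ contribute $O(\sqrt n)$. Therefore
$$d(x',\sigma y')-d(x',\pi y')\ge\tfrac53\Phi n-O(\sqrt n).\tag{2}$$

*Step 3: All other permutations.* Local graphs are within distance $6n$ of $x$, and $d(x',\pi y')\le6n$. If $|\sigma|>19/c$, robustness gives
$$d(h,\sigma h')\ge d(x,\sigma x)-12n\ge7n\quad\text{for all local }h,h'.\tag{3}$$

Now let $|\sigma|\le19/c$. Define the *profile* $h[i]=(h_{ik},h_{ki})_{k\notin S}$, with $h_{kk}=0$, and extend $d$ to profiles. For local $h$ and $l\notin S$, $h[l]=x[l]$. Positions with both ends outside $S$ and fixed by $\sigma$ contribute nothing to $d(h,\sigma h')$. Only $O(1)$ positions have both ends in the union of $S$ and the moved vertices. Hence
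$$d(h,\sigma h')=\sum_{i\in V}d(h[\sigma i],h'[i])+O(1).\tag{4}$$

Local graphs agree with $x$ in the profile coordinates $k\in W\setminus S$. By (G2), profiles of distinct vertices thus differ in at least $\nu=n^{1/3}-3$ places. With (3) and (4), this shows that **every local graph is rigid**. For $i,j\in S$ and $l\notin S$, (G2) also gives
$$d(y'[i],x[l])+d(x[l],x'[j])\ge d(y'[i],x'[j])+2\nu.\tag{5}$$

Suppose $\sigma$ moves a vertex outside $S$. Let $\sigma'$ be the permutation of $S$ that sends $i$ to the next element of $S$ on its $\sigma$-cycle. Compare the sums (4) for $\sigma$ and $\sigma'$, with $h=x'$ and $h'=y'$. By the triangle inequality and (5), each excursion of a cycle out of $S$ and back adds at least $2\nu$. Each nontrivial cycle that avoids $S$ adds at least $\nu$. Thus
$$d(x',\sigma y')\ge d(x',\sigma'y')+\nu-O(1).$$
Together with (2) and (3), this proves $m(x',\pi y')\ge5$.

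*Step 4: Breeding.* Shortest Hamming paths from $x$ to $x'$ and to $y'$ consist of local graphs and use only positions in $F$. Lemma A.3 stores both paths, and hence also their images under $\pi$. Lemma A.2(c) stores a rigid path from $x'$ to $\pi y'$. There is now a stored rigid path of length $O(n)$ from $\pi x$ through $\pi y'$ and $x'$ to $x$. It flips every position of $x\triangle\pi x$.

Since $\pi x\oplus\pi e=\pi(x\oplus e)$, the pair $(\pi x,\pi F)$ is a frame. Transporting it along this path, and combining the result with $(x,F)$, completes the proof. ∎

The last two lemmas use uniform tie-breaking.

**Lemma A.7 (Two neighbors).** *If two non-isomorphic neighbors $s,t$ of $z$ are stored, then $z$ can be bred at cost at most $N^2$.*

*Proof.* The edge counts of $s$ and $t$ have equal parity, so their GED is 2. Each labeled copy of $t$ arises from equally many permutations, and at most $\binom N2$ copies lie at distance 2 from $s$. The aligned copy is therefore $t$ itself with probability at least $1/\binom N2$. The offspring is then $z$ with probability 1/2. ∎

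Non-isomorphism will be certified by the following *degree test*. If inserting either of two edges into a graph gives isomorphic results, then their tails have equal out-degree and their heads have equal in-degree. This follows by comparing sums of squared degrees. The same statement holds for two deletions.

Call a graph *uneven* if it has at least three distinct in-degrees and at least three distinct out-degrees. The single edge, the chain, and their complements are also declared uneven. A graph is *surrounded* if it and all its nontrivial neighbors are stored.

**Lemma A.8 (Transport without rigidity).** *If $x$ is uneven and surrounded, then any nontrivial neighbor of $x$ can be surrounded at cost $O(N^3)$.*

*Proof.* It suffices to obtain each nontrivial $z=x\oplus e\oplus f$, $e\neq f$, with at most four uses of Lemma A.7. If $x\oplus e$ or $x\oplus f$ is trivial, then $z\cong x$. Otherwise, if they are not isomorphic, one use suffices.

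So suppose $x\oplus e\cong x\oplus f$. By symmetry under complementation, both $e=(u,v)$ and $f=(u',v')$ may be assumed to be insertions. By symmetry under reversal of all edges, $u\ne u'$ may be assumed. The degree test gives $\mathrm{out}_x(u)=\mathrm{out}_x(u')$ and $\mathrm{in}_x(v)=\mathrm{in}_x(v')=:\beta$. Put $\beta'=\mathrm{in}_z(v)>\beta$.

Call a position $g\notin\{e,f\}$ with tail $u$ or $u'$ and head $w$ *useful* if either

1. $g$ is a non-edge of $x$ and $\mathrm{in}_x(w)\ne\beta$, or
2. $g$ is an edge of $x$ and $\mathrm{in}_z(w)\ne\beta'$.

Given a useful $g$, proceed as follows.

- The graph $x\oplus g$ is isomorphic to neither $x\oplus e$ nor $x\oplus f$, by the degree test in case 1 and by edge counts in case 2. Two uses give $x\oplus g\oplus e$ and $x\oplus g\oplus f$. If $x\oplus g$ is empty, these are copies of $x$ and are already stored.
- These two graphs are not isomorphic, since $u$ and $u'$ have different out-degrees in $x\oplus g$. A third use gives $z\oplus g$.
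- The graph $z\oplus g$ is not isomorphic to $z\oplus e=x\oplus f$, by edge counts in case 1 and by the degree test in case 2. A fourth use gives $z$.

It remains to show that a useful position exists. Suppose not. Then, for every $w\notin\{v,v'\}$ and $i\in\{u,u'\}\setminus\{w\}$, the in-degree of $w$ in $x$ is $\beta'$ if $(i,w)$ is an edge, and $\beta$ otherwise. Thus $x$ has at most two in-degrees, and is one of the four graphs declared uneven.

The two complements are excluded because $z$ is not complete. For the single edge or the chain, $\beta=0$ and $\beta'=1$. Each vertex $w$ of in-degree 1 then receives an edge from every vertex of $\{u,u'\}\setminus\{w\}$, so all edges lie within $\{u,u'\}$. Hence $x$ is a single edge between $u$ and $u'$, contradicting $\mathrm{out}_x(u)=\mathrm{out}_x(u')$. ∎

### A.2 Theorems with Proof Details

**Proof of Theorem 4.1 (Descendants of the chain and the fork).**

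(a) Write $ij$ for the edge $(i,j)$. The single edge and the three graphs
$$\{12,23,13\},\qquad\{12,23,14\},\qquad\{12,21,13\}$$
each have a chain and a fork as neighbors, so Lemma A.7 produces them. The remaining two-edge subgraphs of the three graphs are $\{23,13\}$, $\{23,14\}$, and $\{12,21\}$. Each now has stored neighbors with one and with three edges, and can be bred as well. All five two-edge graphs are then stored, so the single edge is surrounded.

List the edges $12,23,13$, followed by $(1,j),\dots,(j-1,j)$ for $j=4,\dots,n$. Let $x_k$ consist of the first $k$ edges, for $1\le k\le N/2$. Every $x_k$ is uneven: for $k\ge3$, the vertices $1,2,3$ have in-degrees $0,1,2$ and strictly decreasing out-degrees. Define $x_{N-k}$ as the complement of the reversal of $x_k$, which is consistent at $k=N/2$. Then $x_1\subset\dots\subset x_{N-1}$ are all uneven, and Lemma A.8 stores them at cost $O(N^4)$.

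There is now an ordering $e_1,\dots,e_N$ of $P$ whose nonempty proper prefixes are all stored. Swapping $e_k$ and $e_{k+1}$ changes only the $k$th prefix. For $k=1$ or $k=N-1$, the new prefix is isomorphic to the old one. Otherwise, Lemma A.7 obtains it from prefixes $k-1$ and $k+1$. Any nontrivial target becomes a prefix after at most $N^2$ swaps. The total cost is $O(N^4)=O(n^8)$.

(b) Let $C$ be the set of graphs obtainable through acyclic graphs only. By the first paragraph, it contains all acyclic graphs with one or two edges. The identity optimally aligns a graph with any of its subgraphs. Lemma A.2(b), applied with a single edge, therefore shows that $C$ contains all nonempty subgraphs of its members.

Suppose $z\notin C$ is nonempty and acyclic, with the least possible number $r\ge3$ of edges. Call a graph *balanced* if all tails of edges have one out-degree and all heads of edges have one in-degree. By the degree test and minimality, every unbalanced acyclic graph with $r$ edges has two non-isomorphic neighbors in $C$, and so lies in $C$. Hence $z$ is balanced, with degrees $\alpha$ and $\beta$, say. It has at least two tails or at least two heads. The two cases are symmetric, so assume the former.

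Let $u$ be the first tail in a topological order. It has no incoming edge, so adding an edge $g=(u,w)$ preserves acyclicity. Choose $w$ to be a head that $u$ does not point to, if there is one. Otherwise every tail points to every head, so no tail is a head, and $w$ is chosen to be another tail. Let $e$ be an edge of $z$ with tail $u$, and let $f$ be an edge with a different tail. Two graphs with $r$ edges are now shown to be unbalanced.

- In $z\oplus g\oplus f$, the vertex $u$ has out-degree $\alpha+1$. A tail of smaller out-degree remains, because $r-\alpha\ge r/2>1$.
- In $z\oplus g\oplus e$, with the first choice, $w$ has in-degree $\beta+1$. A head of smaller in-degree remains, because $r-\beta\ge r/2>1$. With the second choice, $w$ has in-degree 1. Since $\beta\ge2$ and $r\ge3$, some head retains in-degree at least 2.

Both graphs therefore lie in $C$. They are non-isomorphic by the degree test, so $z\oplus g\in C$. Hence $z\in C$, a contradiction. ∎

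**Proof of Theorem 4.3 (Descendants below the threshold).** For $\sigma\ne\mathrm{id}$, define the largest saving
$$G_\sigma=\max_{s,t\in[x,y]}\big(d(s,t)-d(s,\sigma t)\big).$$
Call a position *free* if it lies in $x\triangle y$, and *shared* otherwise. The maximum splits over the cycles of $\sigma$ on $M_\sigma$. A cycle $e_1,\dots,e_\ell$, with $e_{i+1}=\sigma e_i$ and indices modulo $\ell\ge2$, contributes the maximum of
$$\sum_i\mathbf 1[s_{e_i}\ne t_{e_i}]-\sum_i\mathbf 1[s_{e_{i+1}}\ne t_{e_i}].$$
This is the number of free positions minus the number of violated conditions. The conditions are $s_{e_i}\ne t_{e_i}$ at each free position and $s_{e_{i+1}}=t_{e_i}$ for each $i$.

Consider a run of $k\ge0$ free positions between consecutive shared positions. Its conditions can all be met exactly when the two shared digits differ by $k$ modulo 2. Otherwise one violation is necessary and sufficient. Different runs can be optimized separately. An entirely free cycle needs one violation if $\ell$ is odd, and none otherwise.

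Put $\mu_k=2ab$ for even $k$ and $\mu_k=a^2+b^2$ for odd $k$. The expected contribution per position of an $\ell$-cycle is
$$\lambda_\ell=p-\sum_{k=0}^{\ell-2}p^k\mu_k-p^{\ell-1}(1-p)\,\mathbf 1[\ell\text{ even}]-\frac{p^\ell}{\ell}\,\mathbf 1[\ell\text{ odd}].$$
The last two terms account for cycles with exactly one shared position and with none.

Let $\theta=2(ab-p^2)/(1+p)$. The identities $2ab+p(1-p)=(1+p)(p+\theta)$ and $\mu_0+p\mu_1=(1-p^2)(p+\theta)$ give
$$\lambda_\ell=\begin{cases}-\theta(1+p^{\ell-1})-p^\ell,&\ell\text{ even},\\[2pt]-\theta(1-p^{\ell-1})+(1-1/\ell)\,p^\ell,&\ell\text{ odd}.\end{cases}$$
In particular, $\lambda_3=2\Phi/3<0$. It follows that $\theta>0$, and that $\lambda_\ell\le-\theta\le\lambda_3$ for even $\ell$. For odd $\ell$, the quantity
$$\frac{\lambda_\ell}{1-p^{\ell-1}}=-\theta+\frac p\ell\cdot\frac{\ell-1}{p^{-(\ell-1)}-1}$$
decreases with $\ell$. Hence $\lambda_\ell\le\lambda_3(1-p^{\ell-1})/(1-p^2)\le\lambda_3$ in this case too.

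Consequently, $\mathbb EG_\sigma\le\frac23\Phi|M_\sigma|$. The variable $G_\sigma$ depends only on the founders' entries in $M_\sigma$. Changing them at one position alters it by at most 3, because each position appears in three indicator terms. By Lemma A.1, with high probability $G_\sigma<0$ for all $\sigma\ne\mathrm{id}$.

On this event, any two graphs in the box have the identity as their only optimal alignment. Distinct graphs in the box are thus non-isomorphic, and all offspring stay in the box. By Lemma A.2(b), the whole box is generated. Finally, $d(x,y)=(p+o(1))N$ with high probability, and the number of isomorphism classes lies between $2^N/n!$ and $2^N$. ∎

**Proof of Theorem 4.5 (Descendants above the threshold).** Assume (G1)–(G3), with $\varepsilon=\min(c/8,1/1200)$. Lemma A.4 produces a frame $(x,F_0)$, where $F_0=x\triangle\sigma y$ for some optimal alignment $\sigma$. This frame is enlarged to $(x,P)$ in two rounds.

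*First round.* By (G3) and averaging, some pair $\{u,v\}$ lies in at most $7\varepsilon n$ atypical triples. Let $U$ consist of $u$, $v$, and every $w$ for which $\{u,v,w\}$ is typical. Then $|V\setminus U|\le7\varepsilon n$. The 3-cycles $\pi=(u\,v\,w)$ with $w\in U\setminus\{u,v\}$ generate the alternating group on $U$.

Starting from $F=F_0$, apply Lemma A.6 whenever one of these 3-cycles would enlarge $F$. When none would, $P\setminus F$ is invariant under the group, and $x$ is constant on each orbit in $P\setminus F$.

The orbits of positions that meet $U$ are the set of positions within $U$, and the sets $\{l\}\times U$ and $U\times\{l\}$ for $l\notin U$. By the degree bounds in (G1) and $7\varepsilon<c$, the graph $x$ is constant on none of them. Hence $F$ contains every position that meets $U$.

*Second round.* For every triple, all but at most $14\varepsilon n$ slots now have the word $***$. Since $14\varepsilon<1/81$, every triple is $(0,0,1)$-typical for the current frame. Taking this frame as the new $(x,F_0)$, apply Lemma A.6 with all 3-cycles until $F$ stops growing. The alternating group on $V$ is transitive on $P$, so $F=P$.

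The two rounds use Lemma A.6 at most $N$ times. The total cost so far is $O(nN^2)=O(n^5)$.

(a) Let $T$ be $c'$-robust, and let $R$ be a uniformly random graph. Fix an ordering of $P$. Let $z_j$ agree with $R$ on the first $j$ positions and with $x$ elsewhere. Whenever $x_e\ne x_{\sigma e}$, the corresponding entries of $z_j$ differ with probability at least 1/2. Thus $\mathbb E\,d(z_j,\sigma z_j)\ge cn|\sigma|/2$.

By Lemma A.1 and a union bound over $j$, all $z_j$ are rigid with high probability. The same holds with $T$ in place of $x$. A rigid path of length at most $2N$ from $x$ to $T$ therefore exists. Lemma A.3 makes $(T,P)$ a frame at cost $O(N^2)$.

(b) Let $T$ have the edges $12,23,13$, the edges $(1,j)$ for all $j\ge4$, the edges $(2,j)$ for even $j\ge4$, and uniformly random edges within $\{4,\dots,n\}$.

If $\sigma$ moves $k\ge1$ of the vertices $4,\dots,n$, then $|\sigma|\le4k$ and $\mathbb E\,d(T,\sigma T)\ge k(n-4)/2$. If $\sigma\ne\mathrm{id}$ only permutes $1,2,3$, then $d(T,\sigma T)\ge(n-4)/2$. In both cases, the expectation is at least $|\sigma|n/9$. By Lemma A.1, some such $T$ is $\frac1{18}$-robust, and the proof of (a) surrounds it.

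Now delete, one at a time, the random edges, then the edges $(2,j)$ with $j\ge4$, and then the edges $(1,j)$ with $j\ge4$. Throughout, the vertices $1,2,3$ have distinct in-degrees and distinct out-degrees. Lemma A.8 therefore surrounds $\{12,23,13\}$ at cost $O(N^4)$. Its neighbors include the chain and the fork, so Theorem 4.1(a) proves (b).

Every nontrivial graph is thus a descendant. The trivial graphs are not, as noted in Section 4.1. ∎

**Proof of Corollary 4.6 (Two standard initializations).** For independent founders, $ab=p^2/4$, so $\Phi=p^2(9-5p)/4>0$. In part (b), $a=b=(1-p)/2$, so $4\Phi=-5p^3+3p^2+9p-3$. This polynomial increases on $[0,1]$ from $-3$ to $4$. The claims follow from Theorems 4.3 and 4.5. ∎

**Proof of Theorem 4.7 (Blind mating).** Condition on the parent indices, and consider the process in which every alignment is forced to be the identity. It never leaves $[x,y]$.

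Treat the founders' entries and all coins at one position as a single variable. These variables are independent across positions. For any two parents $s,t$ in this process, each entry equals 1 with probability $q$, and $\Pr(s_e\ne t_e)\le p$. As in (1),
$$\mathbb E[d(s,\sigma t)-d(s,t)]\ge2\big(ab-p^2/4\big)|M_\sigma|.$$
By Lemma A.1, the identity is their only optimal alignment, except with probability at most $e^{-2\kappa n}$ for some fixed $\kappa>0$. A union bound shows that, with high probability, the forced process and the SEP process coincide for the first $e^{\kappa n}$ crossovers. ∎
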